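# A LOCAL CRITERION FOR HELLY-TYPE REDUCTION OF MULTI-OBJECTIVE PROBLEMS WITH CLOSED DEFINABLE FEASIBLE SETS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider multi-objective optimization problems with quasi-convex objectives on a closed, not necessarily convex set $X\subseteq\mathbb R^n$ that is semialgebraic or, more generally, definable in an o-minimal structure. We determine for which such sets weak efficiency is always certified by a bounded number of the objectives or, for upper semi-continuous objectives, by a bounded number of problems with convex feasible sets. Both properties amount to finiteness of the Helly number of $X$. We prove that this number is finite if and only if $X$ is locally convex at each of its smooth points. No condition is needed at singular points, and $X$ need not be a finite union of convex sets. Finiteness persists when integrality constraints are added. If the criterion fails, then for every $m\ge2$ there is a location problem on $X$ with a solution whose weak efficiency depends on all of its $m$ objectives.

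*Mathematics Subject Classification.* 90C29, 90C26, 52A35, 14P10.

*Key words and phrases.* Multi-objective optimization, Pareto efficiency, Generalized convexity, Nonconvex constraints, Helly number, Local convexity, O-minimal structures.

## 1. INTRODUCTION

For quasi-convex objectives, convexity of the feasible set $X\subseteq\mathbb R^n$ has two useful consequences:

- *Few objectives suffice:* Every weakly efficient point is weakly efficient for a subproblem with at most $n+1$ objectives (see Ward [20], Ehrgott and Nickel [10], Popovici [15, 16]).
- *One convex problem suffices:* Weak efficiency of a given point is decided by a convex feasibility problem.

Günther and Tammer [13] set out to make such tools available for nonconvex $X$. They replace $X$ by a convex superset and add a penalization function as a further objective. However, a semi-strictly quasi-convex penalization exists only for convex $X$ [13, Lem. 2.51]. Their reduction to $n+1$ objectives is therefore confined to convex sets [13, Th. 3.23, Rem. 3.24]. As cases for further study they name unions of convex sets and complements of forbidden regions.

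Our aim is to find all closed definable feasible sets for which the two consequences survive, with $n+1$ and $1$ replaced by constants depending only on $X$. Definable sets include all sets described by finitely many polynomial inequalities. The answer is local (Theorem 5.3):

> For nonempty, closed, definable $X$, bounded reduction is possible if and only if $X$ is locally convex at every smooth point. This condition is also equivalent to finiteness of the Helly number of $X$.

Thus re-entrant edges and cusps are harmless, whereas a single smooth concave patch rules out every bound. The proof gives more: under the same condition, $X\cap S$ has finite Helly number whenever $S$ has (Theorem 4.5). This covers mixed-integer problems.

Helly numbers are known to be finite for $\mathbb Z^n$ (Doignon [8]), for mixed-integer spaces (Hoffman [14], Averkov and Weismantel [2]), and for several other arithmetic sets (De Loera *et al.* [7], Garber [11]). Finiteness is preserved by finite unions [7]. Averkov [1] and Conforti and Di Summa [6] relate the Helly number of $X$ to the maximal convex sets whose interiors miss $X$. We know of no published local characterization for semialgebraic sets.

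The classical local-to-global result is the Tietze–Nakajima theorem [18]: a closed connected set that is locally convex everywhere is convex. Sets with points of local nonconvexity have mainly been studied in connection with visibility and decompositions into convex sets (Valentine [19], Guay and Kay [12], Breen [3]). Such decompositions are unavailable here. The coefficients of the quasi-convex quartics with a fixed positive leading coefficient satisfy our criterion, but do not form a finite union of convex sets (Example 6.4).

Section 2 collects the definitions. In Section 3, we show that the local condition controls planar images of polyhedral pieces of $X$. In Section 4, we use Ramsey's theorem to pass from the plane to $\mathbb R^n$. Section 5 contains the characterization for multi-objective problems. Section 6 applies it to inequality constraints and forbidden regions, and Section 7 concludes.

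## 2. PRELIMINARIES

### 2.1. The problem $(\mathcal P_X)$ and the Helly number.

Put $I_m:=\{1,\dots,m\}$. For $f=(f_1,\dots,f_m):\mathbb R^n\to\mathbb R^m$, consider

$$(\mathcal P_X)\qquad f(x)\to\underset{x\in X}{\text{v-min}}.$$

A point $x\in X$ is *weakly efficient* if no $y\in X$ satisfies $f_i(y)<f_i(x)$ for all $i$. It is *strictly efficient* if no $y\in X\setminus\{x\}$ satisfies $f_i(y)\le f_i(x)$ for all $i$. The corresponding sets are $\operatorname{WEff}(X\mid f)$ and $\operatorname{SEff}(X\mid f)$.

For $\emptyset\ne I\subseteq I_m$, put $f_I:=(f_i)_{i\in I}$. We call $f$ *quasi-convex* if all lower-level sets of its components are convex. Semi-continuity is also understood componentwise.

**Definition 2.1.** The *Helly number* $h(S)$ of $S\subseteq\mathbb R^n$ is the least $N\ge1$ with the following property: every finite family of convex sets without a common point in $S$ has a subfamily of at most $N$ sets without a common point in $S$. If no such $N$ exists, then $h(S):=\infty$.

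Helly's theorem gives $h(\mathbb R^n)=n+1$. More generally, $h(\mathbb Z^p\times\mathbb R^{n-p})=2^p(n-p+1)$ by [2, Th. 1.1].

### 2.2. Definable sets.

Fix an o-minimal structure on the real field. The reader may take "definable" to mean "semialgebraic". We use the following facts (see van den Dries [9]), with $\dim\emptyset:=-\infty$.

- Sets described by first-order formulas in definable data are definable. This includes closures, interiors, projections and convex hulls.
- For finitely many definable subsets of $\mathbb R^n$, there is a finite decomposition of $\mathbb R^n$ into *cells* such that each given set is a union of cells. Cells are connected definable $C^2$-submanifolds. They project onto a cell decomposition of $\mathbb R^{n-1}$. The cells above a given cell are graphs of $C^2$-functions and the bands they bound.
- Fibers of cell decompositions are cell decompositions. Hence the numbers of cells and of connected components are uniformly bounded in definable families.
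- We have $\dim(\operatorname{cl}A\setminus A)<\dim A$ for nonempty definable $A$. A definable subset of $\mathbb R^d$ has dimension $d$ exactly when it has interior points.
- Definable surjections have definable right inverses.

Throughout, we assume:

$$X\subseteq\mathbb R^n\text{ is nonempty, closed and definable.}\tag{2.1}$$

### 2.3. Local convexity and hollow arcs.

A set $W$ is *locally convex* at $x\in W$ if its intersection with some neighborhood of $x$ is convex. Let $Q(W)$ be the set of points of $W$ where this fails.

**Definition 2.2.** A point $x\in X$ is *smooth* if, near $x$, the set $X$ coincides with one of the following:

1°. A $C^2$-submanifold of $\mathbb R^n$ without boundary, of any dimension.

2°. A set $\{(u,t,w)\mid t\ge g(u),\ w=0\}$, where $g$ is a $C^2$-function and $(u,t,w)\in\mathbb R^{d-1}\times\mathbb R\times\mathbb R^{n-d}$ are affine coordinates.

Our criterion is the following condition.

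**(LC)** $X$ is locally convex at each of its smooth points.

A convex combination is *proper* if it gives positive weight to at least two distinct points.

**Definition 2.3.** A *hollow arc* of $W$ is a definable set $\Gamma\subseteq W$, homeomorphic to $[0,1]$, such that no proper convex combination of points of $\Gamma$ lies in $W$.

In that case $W\cap\operatorname{conv}\Gamma=\Gamma$ and $\Gamma\subseteq Q(W)$. A subarc of $\Gamma$ is a hollow arc of every subset of $W$ that contains it.

**Lemma 2.4.** *If (LC) fails, then there are a hollow arc $\Gamma$ of $X$, a point $p\in\Gamma$ and a linear functional $\eta$ such that*

$$\eta(y-p)<0\quad(y\in\Gamma\setminus\{p\}),\qquad \eta(y-p)\ge-o(\|y-p\|)\quad(y\in X,\ y\to p).$$

*Proof.* Work in a small box $V$ around a smooth point belonging to $Q(X)$. In case 2° of Definition 2.2, $g$ is not convex, so $D^2g(u^0)(v,v)<0$ for some $u^0$ and $v$. In case 1°, $X\cap V$ is the graph of a nonaffine $C^2$-map $(t,w)=G(u)$. After permuting coordinates and changing a sign, its first component $g$ satisfies the same inequality.

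In both cases $t\ge g(u)$ on $X\cap V$, and above each $u$ near $u^0$ there is exactly one point $\gamma(u)\in X\cap V$ with $t=g(u)$. For small $\delta>0$, the function $\theta\mapsto g(u^0+\theta v)$ is strictly concave on $[-\delta,\delta]$. Hence

$$\Gamma:=\{\gamma(u^0+\theta v)\mid|\theta|\le\delta\},\qquad p:=\gamma(u^0),\qquad\eta(u,t,w):=t-Dg(u^0)u$$

have the required properties. □

**Lemma 2.5.** *For every definable family of subsets of $\mathbb R^2$, there is $k$ such that each closed member without hollow arcs is a union of at most $k$ convex sets.*

*Proof.* Each member $W$ has a cell decomposition with at most $k$ cells, for a fixed $k$. The cells above points of the first axis are convex.

Above each open interval of the decomposition, merge consecutive cells contained in $W$. If $W$ is closed, this gives sets $\{(s,t)\mid a(s)\le t\le b(s)\}$, where $a,b$ are $C^2$-functions or infinite. The adjacent open bands miss $W$. If $b''(s)>0$ or $a''(s)<0$ somewhere, a short piece of the corresponding graph is a hollow arc. Otherwise the merged set is convex. □

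## 3. FROM LOCAL CONVEXITY TO PLANAR IMAGES

We now prove the converse of Lemma 2.4. The difficulty is that a hollow arc might consist entirely of singular points.

**Definition 3.1.** A nonempty definable set $W\subseteq\mathbb R^d$ is an *almost convex body* if $W=\operatorname{cl}\operatorname{int}W$ and $\dim Q(W)\le d-2$. We use the same term inside affine subspaces.

**Lemma 3.2.** *Let $V\subseteq\mathbb R^d$ be closed and definable. Suppose that $W:=\operatorname{cl}\operatorname{int}V$ is nonempty and is not an almost convex body. Fix a cell decomposition compatible with $V$ and $Q(W)$. Then there are affine coordinates $(u,t)$, an open box $U$, a vector $v$ and a $C^2$-function $g$ on the base of $U$, with graph in $U$, such that:*

1°. *$V\cap U=W\cap U=\{(u,t)\in U\mid t\ge g(u)\}$.*

2°. *$D^2g(u)(v,v)<0$ for all $u$.*

3°. *The set $O:=\{(u,t)\in U\mid t>g(u)\}$ lies in one open cell.*

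*Proof.* The set $Q(W)\subseteq\operatorname{bd}W$ contains a cell $C$ of dimension $d-1$. Choose a point of $C$ outside the closures of all other cells of dimension less than $d$. Near this point, $C$ is a $C^2$-graph with two connected open sides, each contained in one open cell.

Exactly one side lies in $V$, because the point belongs to $\operatorname{bd}W$. This gives 1° and 3°. Since the point belongs to $Q(W)$, the function $g$ is not convex. Shrinking $U$ around a suitable point of the graph gives 2°. □

**Lemma 3.3.** *Let $d\ge2$. The projection $W'\subseteq\mathbb R^d$ of a compact almost convex body $W\subseteq\mathbb R^{d+1}$ is an almost convex body.*

*Proof.* Clearly $W'=\operatorname{cl}\operatorname{int}W'$. Suppose the assertion fails. Take a cell decomposition compatible with $W$, $Q(W)$ and $Q(W')\times\mathbb R$. Apply Lemma 3.2 to $W'$ and the projected decomposition.

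For $y\in O$, let $[a(y),b(y)]$ be the lowest component of the fiber of $W$ above $y$. The graphs of $a$ and $b$ are parts of $d$-dimensional cells, so they miss $Q(W)$. Moreover, $a<b$ because $W=\operatorname{cl}\operatorname{int}W$. Hence $a$ is locally convex and $b$ is locally concave. The thickness $\omega:=b-a$ is therefore positive, continuous, and concave along each segment in $O$.

Fix $y=(u,g(u))$ and put $e:=\delta(v,Dg(u)v)$ with $\delta>0$ small. By Lemma 3.2, 2°, we have $y\pm e\in O$. For $y_\varepsilon:=y+(0,\varepsilon)$ and small $\varepsilon>0$, the whole segment $[y_\varepsilon-e,y_\varepsilon+e]$ lies in $O$. Thus

$$\liminf_{\varepsilon\downarrow0}\omega(y_\varepsilon)\ge\tfrac12\big(\omega(y-e)+\omega(y+e)\big)>0.$$

By compactness, the fiber of $W$ above $y$ contains a nondegenerate interval.

This holds for every $u$, so $\{(u,z)\mid(u,g(u),z)\in W\}\subseteq\mathbb R^d$ has dimension $d$. Since $\dim Q(W)\le d-1$, this set has an interior point $(u,z)$ with $(u,g(u),z)\notin Q(W)$. For small $\delta$, the points $(u\pm\delta v,g(u\pm\delta v),z)$ lie in $W$, and so does their midpoint. Its projection lies in $U$ strictly below the graph of $g$, a contradiction. □

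**Lemma 3.4.** *An almost convex body $W$ has no hollow arc.*

*Proof.* Suppose $\Gamma$ is one. It contains no segment. After passing to a $C^2$-subarc, we may therefore assume that a projection $\pi$ onto two coordinates maps $\Gamma$ onto the graph of a strictly convex or strictly concave function.

Let $C_\varepsilon$ be the open $\varepsilon$-neighborhood of $\operatorname{conv}\Gamma$, and put

$$W_\varepsilon:=\operatorname{cl}(C_\varepsilon\cap\operatorname{int}W).$$

This set is compact, contains $\Gamma$, and is the closure of its interior. If $B$ is an open ball with $W\cap B$ convex, then

$$W_\varepsilon\cap B=B\cap\operatorname{cl}\big(C_\varepsilon\cap\operatorname{int}(W\cap B)\big)$$

is convex. Hence $Q(W_\varepsilon)\subseteq Q(W)$, and $W_\varepsilon$ is an almost convex body.

By repeated use of Lemma 3.3, $Q(\pi(W_\varepsilon))$ is finite, so $\pi(W_\varepsilon)$ has no hollow arc. By Lemma 2.5, it is a union of $k$ convex sets, with $k$ independent of $\varepsilon$.

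Fix $k+1$ points of $\pi(\Gamma)$. The midpoint of some fixed pair of them lies in $\pi(W_\varepsilon)$ for arbitrarily small $\varepsilon$. By compactness, it lies in $\pi(W\cap\operatorname{conv}\Gamma)=\pi(\Gamma)$. This contradicts the choice of $\pi$. □

**Theorem 3.5.** *Let (2.1) be satisfied. Then (LC) holds if and only if $X$ has no hollow arc.*

*Proof.* In view of Lemma 2.4, it remains to assume (LC) and exclude hollow arcs.

Decompose $X$ into cells $C$, and let $M$ be the union of the sets $C\setminus\operatorname{cl}(X\setminus C)$. This set is dense in $X$: in any open set meeting $X$, a cell of largest dimension among those meeting it supplies a point of $M$.

All points of $M$ are smooth. A convex piece of a manifold lies in its tangent space, so by (LC), $X$ coincides with an affine subspace near each point of $M$. Since $M$ has finitely many components, only finitely many distinct subspaces $A_1,\dots,A_q$ occur. Order them by nonincreasing dimension. Then

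$$X=W_1\cup\dots\cup W_q,\qquad W_i:=\operatorname{cl}\operatorname{int}_{A_i}(X\cap A_i).$$

We claim that each $W_i$ is an almost convex body in $A_i$. Otherwise, take the first $i$ for which this fails. Apply Lemma 3.2 to $X\cap A_i$, and let $\Sigma$ be the resulting graph.

Every nonempty relatively open part of $\Sigma$ contains a hollow arc of $X$, namely the lift of a short segment parallel to $v$. By Lemma 3.4, no such part lies in a set $W_j$ with $j<i$. For $j>i$, the set $A_j\cap A_i$ is empty or a proper affine subspace of $A_i$. Since $\Sigma$ is nowhere flat, no such part lies in $W_j$ either.

The sets $W_j$ are closed, so some point of $\Sigma$ avoids all $W_j$ with $j\ne i$. Near that point $X=W_i$. It is a smooth point in $Q(X)$, contrary to (LC). This proves the claim.

A hollow arc of $X$ would have a subarc in some $W_i$, which Lemma 3.4 excludes. □

**Corollary 3.6.** *Let (2.1) and (LC) be satisfied. There is $k$ with the following property. Let $P$ be a polytope given by at most $6n$ inequalities, and let $\alpha,\beta,\gamma$ be affine functions with $\gamma>0$ on $P$. Then the image of $X\cap P$ under $\pi:=(\alpha/\gamma,\beta/\gamma)$ is a union of at most $k$ convex sets.*

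*Proof.* These images are compact and form a definable family. By Lemma 2.5, it suffices to exclude hollow arcs.

Suppose that $\pi(X\cap P)$ has one. A definable right inverse of $\pi|_{X\cap P}$ is continuous on a subarc. It lifts that subarc to an arc $\Gamma\subseteq X\cap P$ on which $\pi$ is injective. A proper convex combination of points of $\Gamma$ lies in $P$, and $\pi$ maps it to a proper convex combination of their images. It therefore lies outside $X$. Thus $\Gamma$ is a hollow arc of $X$, contrary to Theorem 3.5. □

## 4. DEEP POINTS AND THE HELLY NUMBER

We use Ramsey's theorem: if the $s$-element subsets of a sufficiently large finite set receive a bounded number of colors, then some subset of prescribed size is *homogeneous*, meaning that all its $s$-element subsets have the same color. It has the following consequence.

**(R)** If every sufficiently large set of indices contains an increasing $s$-tuple with a given property, then every sufficiently large set of indices has a subset of prescribed size all of whose increasing $s$-tuples have that property.

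Here and below, increasing means strictly increasing.

### 4.1. Lacunary sequences.

A sequence $\rho(1),\dots,\rho(M)$ in $(0,\infty)^d$ is *lacunary* if $\rho_j(i+1)\ge2\rho_j(i)$ for all $i<M$ and $j\in I_d$.

The next lemma is a form of Pór's universality theorem [17, Th. 1.3], which extends a lemma of Rosenthal (see also Bukh and Matoušek [4]). We include a short proof.

**Lemma 4.1.** *Given $n$ and $M$, every sufficiently large finite subset of $\mathbb R^n$ contains points $x^1,\dots,x^M$ with the following properties.*

1°. *They lie in an affine subspace $A$ of some dimension $d\ge1$.*

2°. *There is a basis $\ell_0,\dots,\ell_d$ of the affine functions on $A$, positive at these points, such that $r(x^1),\dots,r(x^M)$ is lacunary, where $r:=(\ell_j/\ell_{j-1})_{j\in I_d}$.*

*Proof.* Order the points. Pass to a large subset on which affine independence of tuples depends only on their length. For some $d\ge1$, these points lie in a $d$-dimensional subspace $A$, and any $d+1$ of them are affinely independent.

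Identify $A$ with $\mathbb R^d$, and let $[y^0,\dots,y^d]$ be the determinant of the vectors $(1,y^i)$. After passing to another subset and choosing the orientation, this determinant is positive for all increasing tuples.

Fix $j\in I_d$. Write an increasing $(d+3)$-tuple as $(\sigma,y^1,y^2,y^3,y^4,\sigma')$, where $\sigma$ has $j-1$ entries. Put

$$\langle y,y'\rangle:=[\sigma,y,y',\sigma'],\qquad \chi_j:=\frac{\langle y^1,y^3\rangle\langle y^2,y^4\rangle}{\langle y^1,y^2\rangle\langle y^3,y^4\rangle}.$$

Consider five increasing points $y^1,\dots,y^5$ between $\sigma$ and $\sigma'$. The bracket is a determinant on the two-dimensional quotient of $\mathbb R^{d+1}$ by the span of the vectors belonging to $\sigma,\sigma'$. Its positivity shows that the five image vectors lie in an open half-plane, in angular order. Hence

$$\langle y^i,y^l\rangle=\lambda_i\lambda_l(\theta_l-\theta_i),\qquad\lambda_i>0,\quad\theta_1<\dots<\theta_5.$$

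For the first four points, $\chi_j\ge(\theta_4-\theta_2)/(\theta_4-\theta_3)$. For the last four, $\chi_j\ge(\theta_4-\theta_2)/(\theta_3-\theta_2)$. One of these numbers is at least $2$.

By (R), we obtain points $a^1,\dots,a^d,x^1,\dots,x^M,b^1,\dots,b^d$, in this order, for which $\chi_j\ge2$ for all $j$ and all increasing tuples. Define

$$\ell_j(x):=[a^1,\dots,a^j,x,b^{j+1},\dots,b^d]\qquad(0\le j\le d).$$

These functions are positive at every $x^i$. Their values at $a^1,\dots,a^d,b^1$ form a triangular matrix with positive diagonal, so they are a basis. Finally, $r_j(x^{i+1})/r_j(x^i)$ equals $\chi_j$ for the tuple $(a^1,\dots,a^j,x^i,x^{i+1},b^j,\dots,b^d)$. □

### 4.2. Moving away from the diagonal.

A compact set $Z\subseteq(0,\infty)^d$ has *property $(\Pi_k)$* if the following holds. Whenever $1\le j<e\le d$ and $J=J_1\times\dots\times J_d$ is a compact box with $J_i$ a singleton for all $i<e$, $i\ne j$, the set

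$$\{(1/z_j,z_e)\mid z\in Z\cap J\}$$

is a union of at most $k$ convex sets. This property is preserved if we restrict $z_d$ to a compact interval and then delete that coordinate.

For an index tuple $\alpha$ of length $s\le d$, write $\rho[\alpha]:=(\rho_1(\alpha_1),\dots,\rho_s(\alpha_s))$. For $s=d$, these points form a grid whose diagonal is the sequence $\rho$. Related rapidly growing grids were used by Bukh, Matoušek and Nivasch [5].

**Lemma 4.2.** *There is $M_1(d,k)$ such that, if $Z$ has property $(\Pi_k)$ and contains a lacunary sequence $\rho$ of length $M_1(d,k)$, then $\rho[\alpha]\in Z$ for some increasing $d$-tuple $\alpha$.*

*Proof.* We use induction on $d$, the case $d=1$ being trivial. Let $d\ge2$. All size requirements below depend only on $d$ and $k$.

Call an increasing $(d+1)$-tuple $(\alpha,b,c)$ *good* if $(\rho[\alpha],s)\in Z$ for some $s\in[\rho_d(b),\rho_d(c)]$. In Steps 1 and 2, we show that every sufficiently large index set $T$ contains a good tuple. Put $c:=\max T$. For increasing $(d-1)$-tuples $\alpha$ from $T$, define

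$$\mu(\alpha):=\max\{s\le\rho_d(c)\mid(\rho[\alpha],s)\in Z\},\qquad\max\emptyset:=0.$$

*Step 1: Lowering an index at most halves $\mu$, on a large subset.* Call two such tuples $(\alpha,\alpha')$ a *$j$-pair* if they differ only in entry $j$ and $\alpha_j<\alpha'_j$. For each $j<d$, the $j$-pairs correspond bijectively to the $d$-element subsets of $T$. Color them according to whether

$$\mu(\alpha')\le2\mu(\alpha).\tag{4.1}$$

Choose a large $T'\subseteq T$ that is homogeneous for every $j$.

Suppose that (4.1) fails for the $j$-pairs in $T'$. Choose tuples $\alpha^0,\dots,\alpha^{2k+1}$ from $T'$ that differ only in their increasing $j$-th entries. Put $s_i:=1/\rho_j(\alpha^i_j)$ and $\mu_i:=\mu(\alpha^i)$. Then

$$s_{i+1}\le s_i/2,\qquad\mu_{i+1}>2\mu_i.$$

In particular, $\mu_i>0$ for $i\ge1$. The $2k+1$ points $(s_i,\mu_i)$, $i\ge1$, therefore belong to the planar set in $(\Pi_k)$ obtained with $e=d$, the bound $z_d\le\rho_d(c)$, and the coordinates other than $j,d$ fixed at their common values.

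Three of these points, with indices $i<i'<i''$, lie in one convex subset of that set. Write $s_{i'}=\theta s_i+(1-\theta)s_{i''}$. Then $0\le\theta\le s_{i'}/s_i\le1/2$. Convexity and the definition of $\mu$ give

$$\mu_{i'}\ge\theta\mu_i+(1-\theta)\mu_{i''}\ge\mu_{i''}/2>\mu_{i'},$$

a contradiction. Hence (4.1) holds for all $j$-pairs in $T'$ and all $j<d$.

*Step 2: A good tuple exists.* Write $T'=\{\tau_1<\tau_2<\dots\}$. Restrict $Z$ by

$$\rho_d(\tau_{2d-1})\le z_d\le\rho_d(c)$$

and delete the last coordinate. The resulting set has property $(\Pi_k)$ and contains the truncations of $\rho(\tau_i)$ for $i\ge2d-1$. By induction, there is an increasing $(d-1)$-tuple $\alpha$ of these indices with

$$\mu(\alpha)\ge\rho_d(\tau_{2d-1})\ge2^{d-1}\rho_d(\tau_d).$$

Replace $\alpha_1$ by $\tau_1$, then $\alpha_2$ by $\tau_2$, and so on. All intermediate tuples are increasing. By (4.1), $\mu(\tau_1,\dots,\tau_{d-1})\ge\rho_d(\tau_d)$. Thus $(\tau_1,\dots,\tau_d,c)$ is good.

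*Step 3: A grid point is reached.* By (R), there are an increasing $(d-1)$-tuple $\alpha$ and later indices $b_0<c_0<\dots<b_k<c_k$ such that all $(\alpha,b_i,c_i)$ are good. The fiber $\{s\mid(\rho[\alpha],s)\in Z\}$ meets each of the $k+1$ intervals $[\rho_d(b_i),\rho_d(c_i)]$. By $(\Pi_k)$, this fiber is a union of at most $k$ intervals. One of them meets two of the former intervals, and hence contains some $\rho_d(c_i)$. Therefore $\rho[\alpha,c_i]\in Z$. □

A *staggered box* of $\rho$ is a set $\prod_{j=1}^d[\rho_j(a_j),\rho_j(b_j)]$ with $a_1<b_1<a_2<\dots<a_d<b_d$.

**Lemma 4.3.** *Suppose that $Z$ has property $(\Pi_k)$ and that $F\setminus Z$ has at most $k$ connected components for every axis-parallel affine subspace $F\subseteq\mathbb R^d$. There is $M_2(d,k,L)$ such that every lacunary sequence of this length in $Z$ has a subsequence of length $L$ all of whose staggered boxes lie in $Z$.*

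*Proof.* By (R), it suffices to find one staggered box in $Z$ for every sufficiently long lacunary sequence in $Z$.

Let $q$ be large. By Lemma 4.2 and (R), there are $dq$ indices such that $\rho[\alpha]\in Z$ for all their increasing $d$-tuples. Split them into consecutive blocks $T_1,\dots,T_d$ of size $q$. The grid $\prod_j\rho_j(T_j)$ lies in $Z$, and its $(q-1)^d$ elementary boxes are staggered.

If an elementary box is not contained in $Z$, choose a face of smallest dimension that is not contained in $Z$. This face has positive dimension, and its relative boundary lies in $Z$. Its relative interior therefore contains a component of $F\setminus Z$, where $F$ is its affine hull.

There are at most $2^dq^{d-1}$ possible subspaces $F$. Distinct faces have disjoint relative interiors, and each face belongs to at most $2^d$ boxes. Hence at most $4^dkq^{d-1}$ boxes are not contained in $Z$. For large $q$, this is less than $(q-1)^d$. □

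### 4.3. Feasibility of deep points.

The set of *deep points* of a finite set $B\subseteq\mathbb R^n$ is

$$D(B):=\bigcap_{B'\subseteq B,\ \operatorname{card}B'\le3}\operatorname{conv}(B\setminus B').$$

The next theorem is our substitute for convexity of $X$.

**Theorem 4.4.** *Let (2.1) and (LC) be satisfied. For every $L\ge4$ there is $N$ such that every set of $N$ points of $X$ has a subset $B$ with $\operatorname{card}B=L$ and $D(B)\subseteq X$.*

*Proof.* Apply Lemma 4.1 with a length $M\ge2$ specified below, and put $\rho(i):=r(x^i)$. Choose a cube containing the points $x^i$. Let $P$ be the polytope of all $x\in A$ in this cube that satisfy

$$\rho_j(1)\ell_{j-1}(x)\le\ell_j(x)\le\rho_j(M)\ell_{j-1}(x)\qquad(j\in I_d).$$

These inequalities force all $\ell_j(x)$ to be nonnegative, and to vanish together if one vanishes. Since the $\ell_j$ span the constant function, they are positive on $P$. Since they span all affine functions on $A$, the map $r$ is injective on $P$.

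Put $Z:=r(X\cap P)$. For a box $J$ as in $(\Pi_k)$, the set $\{x\in P\mid r(x)\in J\}$ is a polytope given by at most $6n$ inequalities. On it,

$$(1/r_j,r_e)=(\ell_{j-1}/\ell_j,\ \kappa\,\ell_e/\ell_j)$$

for a constant $\kappa>0$, because $r_{j+1},\dots,r_{e-1}$ are fixed. By Corollary 3.6, $Z$ has property $(\Pi_k)$.

The sets $F\setminus Z$ belong to finitely many definable families depending only on $X$. After enlarging $k$, both hypotheses of Lemma 4.3 hold, with $k$ independent of $M$ and of the points. We may thus choose $M\ge\max_{d\le n}M_2(d,k,L)$ in advance. Relabel the resulting subsequence as $B=\{x^1,\dots,x^L\}$.

Let $y\in D(B)$. Then $y\in\operatorname{conv}\{x^1,\dots,x^{L-1}\}\subseteq P$, so $\rho_j(1)\le r_j(y)\le\rho_j(L-1)$. Choose $a_j$ and $b_j:=a_j+1$ with

$$\rho_j(a_j)\le r_j(y)<\rho_j(b_j).$$

For $j<d$, consider the affine function

$$\varphi:=\rho_j(a_j)\ell_{j-1}+\frac{\ell_{j+1}}{\rho_{j+1}(b_{j+1})}-2\ell_j .$$

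On $P$ it satisfies

$$\frac{\varphi}{\ell_j}=\frac{\rho_j(a_j)}{r_j}+\frac{r_{j+1}}{\rho_{j+1}(b_{j+1})}-2.$$

Hence $\varphi(y)\le0$. By lacunarity, $\varphi(x^i)>0$ whenever $i<a_j$ or $i>b_{j+1}$. Since $y\in D(B)$, there must be at least four indices in $[a_j,b_{j+1}]$. This gives $a_{j+1}\ge a_j+2>b_j$.

Thus $r(y)$ lies in a staggered box, and hence in $Z$. Injectivity of $r$ on $P$ yields $y\in X$. □

**Theorem 4.5.** *Let (2.1) and (LC) be satisfied. For every $s\ge1$ there is $N$ such that $h(X\cap S)\le N$ for all sets $S\subseteq\mathbb R^n$ with $h(S)\le s$. In particular, $h(X)<\infty$.*

*Proof.* We pass from convex sets to point sets as in Hoffman [14]. Take $N$ from Theorem 4.4 with $L:=3s+1$. Suppose that $K_1,\dots,K_m$, with $m>N$, is a minimal family of convex sets without a common point in $X\cap S$. Choose

$$x^i\in X\cap S\cap\bigcap_{j\ne i}K_j.$$

These points are distinct, so they contain a set $B$ of size $L$ with $D(B)\subseteq X$.

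Any $s$ of the convex sets defining $D(B)$ share a point of $B\subseteq S$. Hence there is $y\in S\cap D(B)\subseteq S\cap X$. But $y\in\operatorname{conv}(B\setminus\{x^i\})\subseteq K_i$ for every $i$, a contradiction. □

*Remark 4.6.* The set $S$ need not be closed or definable. The constant $k$, and hence $N$, can be chosen uniformly for all members of a definable family that satisfy (2.1) and (LC). For semialgebraic $X$, it follows that $N$ is bounded in terms of $n$, $s$, and the number and degrees of the defining polynomials.

## 5. RELATIONSHIPS BETWEEN $(\mathcal P_X)$ AND ITS SUBPROBLEMS

### 5.1. Consequences of a finite Helly number.

The next proposition uses known arguments. For 1°, compare [10, 16]. Statement 3° is essentially due to Averkov [1].

**Proposition 5.1.** *Let $\Omega\subseteq\mathbb R^n$ be nonempty and closed with $h:=h(\Omega)<\infty$, and let $f$ be quasi-convex.*

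1°. *$\operatorname{WEff}(\Omega\mid f)=\bigcup_{1\le\operatorname{card}I\le h}\operatorname{WEff}(\Omega\mid f_I)$.*

2°. *$\operatorname{SEff}(\Omega\mid f)=\bigcup_{1\le\operatorname{card}I\le2nh}\operatorname{SEff}(\Omega\mid f_I)$.*

3°. *Let $f$ also be upper semi-continuous, and let $x\in\operatorname{WEff}(\Omega\mid f)\setminus\operatorname{WEff}(\mathbb R^n\mid f)$. Then $\Omega$ is covered by at most $h$ closed half-spaces $Y_j$ with $x\in\operatorname{WEff}(Y_j\cup\{x\}\mid f)$.*

*Proof.* The inclusions "$\supseteq$" in 1° and 2° follow from the definitions.

1°. If $x$ is weakly efficient, the convex sets $\{f_i<f_i(x)\}$ have no common point in $\Omega$. Apply Definition 2.1.

2°. Let $x$ be strictly efficient, and cover $\mathbb R^n\setminus\{x\}$ by $2n$ open half-spaces missing $x$. Apply Definition 2.1 to each half-space together with the sets $\{f_i\le f_i(x)\}$. Collect the resulting indices, adding one if there are none.

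3°. The set $K:=\bigcap_i\{f_i<f_i(x)\}$ is nonempty, open, convex and disjoint from $\Omega$. Translate so that $0\in K$. Its polar $K^\circ$ is compact, and

$$K=\{y\mid\xi^\top y<1\text{ for all }\xi\in K^\circ\}.$$

For an integer $\nu\ge2$, let $B_\nu$ be the closed ball of radius $\nu$ about $0$. By compactness, finitely many sets $\{y\mid\xi^\top y>1-1/\nu\}$, $\xi\in K^\circ$, cover $\Omega\cap B_\nu$. Definition 2.1, applied to their complements and $B_\nu$, shows that $h$ of them suffice.

Letting $\nu\to\infty$ along a subsequence gives $\xi^1,\dots,\xi^h\in K^\circ$ with $\max_j(\xi^j)^\top y\ge1$ on $\Omega$. Take $Y_j:=\{y\mid(\xi^j)^\top y\ge1\}$ for the nonzero $\xi^j$. These half-spaces miss $K$. □

### 5.2. Problems that need all their objectives.

A *polyhedral gauge distance* is a function

$$y\mapsto\inf\{\lambda>0\mid y-a\in\lambda(P-a)\},$$

where $P$ is a polytope and $a\in\operatorname{int}P$. These continuous convex functions are standard objectives in location theory.

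**Proposition 5.2.** *Let (2.1) be satisfied, and suppose that (LC) fails. There is $p\in X$ such that, for every $m\ge2$, some vector $f$ of $m$ polyhedral gauge distances satisfies*

$$p\in\operatorname{SEff}(X\mid f),\qquad p\notin\operatorname{WEff}(X\mid f_I)\quad\text{for all }\emptyset\ne I\subsetneq I_m.$$

*Proof.* Take $\Gamma,p,\eta$ from Lemma 2.4, and choose distinct $p^1,\dots,p^m\in\Gamma\setminus\{p\}$. For $\varepsilon\ge0$, put

$$P_i^\varepsilon:=\operatorname{conv}\Big(\{p\}\cup\bigcup_{j\ne i}\big(p^j+[-\varepsilon,\varepsilon]^n\big)\Big).$$

There is $c>0$ such that, for all small $\varepsilon$, these polytopes lie in the convex set $\{y\mid\eta(y-p)\le-c\|y-p\|\}$. Thus $p\in\operatorname{bd}P_i^\varepsilon$. By Lemma 2.4, there is also an open neighborhood $V$ of $p$, independent of $\varepsilon$, with $X\cap V\cap P_i^\varepsilon=\{p\}$.

Since $\Gamma$ is hollow, $X\cap P_i^0=\{p\}\cup\{p^j\mid j\ne i\}$. The compact sets $(X\setminus V)\cap\bigcap_iP_i^\varepsilon$ therefore decrease to the empty set as $\varepsilon\downarrow0$. For some small $\varepsilon>0$, we obtain

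$$X\cap\bigcap_iP_i^\varepsilon=\{p\}.$$

Let $f_i$ be a gauge distance defined by $P_i^\varepsilon$. Then $f_i(p)=1$ and $\{f_i\le1\}=P_i^\varepsilon$, so $p$ is strictly efficient. If $j\notin I$, then $f_i(p^j)<1$ for all $i\in I$. Hence $p$ is not weakly efficient for $f_I$. □

### 5.3. The characterization.

**Theorem 5.3.** *Let $X\subseteq\mathbb R^n$ be nonempty, closed and definable. Then the following are equivalent:*

1°. *$X$ is locally convex at each of its smooth points.*

2°. *$h(X)<\infty$.*

3°. *There is $N$ such that, for every $m$ and every quasi-convex $f:\mathbb R^n\to\mathbb R^m$,*

$$\operatorname{WEff}(X\mid f)=\bigcup_{\substack{\emptyset\ne I\subseteq I_m\\ \operatorname{card}I\le N}}\operatorname{WEff}(X\mid f_I).$$

4°. *There is $N$ such that, for every upper semi-continuous quasi-convex $f$ and every $x\in\operatorname{WEff}(X\mid f)$, there are convex sets $Y_1,\dots,Y_N$, depending on $f$ and $x$, with*

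$$X\subseteq Y_1\cup\dots\cup Y_N,\qquad x\in\operatorname{WEff}(Y_j\cup\{x\}\mid f)\quad(j\in I_N).$$

*Proof.* Theorem 4.5 shows that 1° implies 2°. By Proposition 5.1, 2° implies 3° and 4°; if $x\in\operatorname{WEff}(\mathbb R^n\mid f)$, take $Y_j=\mathbb R^n$. Proposition 5.2 shows that 3° implies 1°.

Finally, assume 4°. By Helly's theorem, for each $j$ at most $n+1$ of the sets $\{f_i<f_i(x)\}$ already have no common point in $Y_j$. Hence 3° holds for upper semi-continuous $f$ with the bound $N(n+1)$. Proposition 5.2 again yields 1°. □

**Corollary 5.4.** *Let (2.1) and (LC) be satisfied, and let $\Omega:=X\cap(\mathbb Z^p\times\mathbb R^{n-p})$ be nonempty. Then statements 2°, 3° and 4° of Theorem 5.3 hold for $\Omega$.*

*Proof.* Combine Theorem 4.5, the mixed-integer Helly theorem and Proposition 5.1. □

**Corollary 5.5.** *For a nonempty closed semialgebraic set given by polynomials with rational coefficients, it is decidable whether the statements of Theorem 5.3 hold.*

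*Proof.* Smoothness of a point and local convexity are first-order properties. Hence (LC) is a sentence over the real field, and Tarski's decision procedure applies. □

*Remark 5.6.* Neither closedness nor definability can be omitted. The planar sets $\{x\mid\|x\|>1\}$ and $\{0\}\cup\{(1/i,1/i^2)\mid i\ge1\}$ satisfy (LC) and have infinite Helly number.

Moreover, the weakly efficient sets on the right of 3° cannot be replaced by Pareto efficient sets, as they are in Pareto reducibility [15]. For $X=\{(0,0),(0,-1),(-1,0)\}$ and $f(x)=x$, the origin is weakly efficient but is Pareto efficient for no subproblem.

## 6. PROBLEMS INVOLVING INEQUALITIES OR FORBIDDEN REGIONS

By Lemma 3.4 and Theorem 3.5, every almost convex body satisfies (LC). This makes the criterion easy to apply.

### 6.1. Systems of inequalities.

Let $X$ be formed by finite unions and intersections from sets $\{g_i\le0\}$, where the $g_i$ are definable $C^2$-functions. Call $x\in\operatorname{bd}X$ *simple with index $i$* if $\nabla g_i(x)\ne0$ and $X$ coincides with $\{g_i\le0\}$ near $x$.

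**Corollary 6.1.** *Suppose that $X=\operatorname{cl}\operatorname{int}X\ne\emptyset$ and that the simple points are dense in $\operatorname{bd}X$. The statements of Theorem 5.3 hold if and only if, at every simple point $x$ with index $i$,*

$$v^\top\nabla^2g_i(x)v\ge0\qquad\text{whenever }\nabla g_i(x)^\top v=0.$$

*Proof.* The simple points are smooth and form a relatively open subset of $\operatorname{bd}X$. The inequality holds at all of them exactly when $X$ is locally convex at all of them. This gives necessity. By density, the remaining boundary points form a set of dimension at most $n-2$. The inequality therefore makes $X$ an almost convex body. □

### 6.2. Forbidden regions.

**Corollary 6.2.** *Let $Y$ be a closed convex set and let $D_1,\dots,D_l$ be open convex sets, all definable. Suppose that $X:=Y\setminus\bigcup_jD_j$ satisfies $X=\operatorname{cl}\operatorname{int}X\ne\emptyset$. The statements of Theorem 5.3 hold if and only if $\operatorname{bd}X\cap\operatorname{int}Y$ lies in finitely many hyperplanes.*

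*Proof.* Take a cell decomposition compatible with all these sets and their boundaries. Call $x\in\operatorname{bd}X$ *generic* if it lies in an $(n-1)$-dimensional cell and outside the closure of every other cell of dimension less than $n$.

The other boundary points form a set of dimension at most $n-2$. Generic points are dense in $\operatorname{bd}X$: the boundary disconnects every open ball that meets it, which a definable set of dimension at most $n-2$ cannot do.

Near a generic point $x$, we have $X=\{t\ge g(u)\}$. If $x\in\operatorname{bd}Y$, then $X=Y$ near $x$. Otherwise, some $D_j$ coincides with $\{t<g(u)\}$ near $x$, so $g$ is concave. In that case $X$ is locally convex at $x$ exactly when its boundary is flat near $x$.

Thus (LC) is equivalent to flatness at all generic points in $\operatorname{int}Y$. These points form finitely many components and are dense in $\operatorname{bd}X\cap\operatorname{int}Y$, which proves the assertion. □

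### 6.3. Unions of convex sets.

A finite union of convex sets has no hollow arc. Lemma 2.5 and Theorem 3.5 therefore settle the planar case.

**Corollary 6.3.** *Let (2.1) be satisfied with $n=2$. The statements of Theorem 5.3 hold if and only if $X$ is a finite union of convex sets.*

In dimension three, the class is strictly larger.

**Example 6.4.** Identify $(a,b,c)\in\mathbb R^3$ with $p(t)=t^3+at^2+bt+c$. Let $X$ consist of those $p$ whose primitives are quasi-convex on $\mathbb R$. Equivalently, $p$ does not have three distinct real roots. This set is closed and semialgebraic.

Polynomials with a nonreal root are interior points of $X$. Every other member has the form $(t-u)^2(t-w)$ and is a limit of the interior points $((t-u)^2+\varepsilon)(t-w)$.

If $u\ne w$, a nearby polynomial $q$ belongs to $X$ exactly when $(u-w)q\ge0$ on a fixed small interval around $u$. This is a convex condition. Hence $Q(X)$ is contained in the curve of cubes $(t-u)^3$, and $X$ is an almost convex body. Theorem 5.3 and Corollary 5.4 give bounded reduction on $X$ and on $X\cap\mathbb Z^3$.

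Now put $p_i(t):=(t-2i)^2(t-2i+1)\in X$. For integers $i<j$ and small $\lambda>0$, the polynomial $(1-\lambda)p_i+\lambda p_j$ is positive at $2i-\frac12$ and negative at $2i$. It therefore has three distinct real roots. No convex subset of $X$ contains two of the $p_i$, so $X$ is not a finite union of convex sets.

## 7. CONCLUDING REMARKS

For closed definable feasible sets, local convexity at smooth points characterizes bounded reduction of the number of quasi-convex objectives. For upper semi-continuous quasi-convex objectives, it also characterizes certification of weak efficiency by boundedly many convex feasibility problems. This separates the two model classes suggested in [13]. Finite unions of convex sets always admit both reductions. Under the assumptions of Corollary 6.2, forbidden regions admit them only if the boundary they create is piecewise flat.

Our bounds come from repeated use of Ramsey's theorem and are very large. They cannot depend on $n$ alone, since the vertex set of a convex $m$-gon has Helly number $m$. We do not know whether, for fixed $n$, the Helly number of a closed semialgebraic set satisfying (LC) is polynomially bounded in the number and degrees of its defining polynomials. We also give no efficient method for finding the convex sets in Theorem 5.3, 4°.
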